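\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Zeroth-Order Minimax Optimization:\\ Variance Reduction and a Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax problems in machine learning must often be solved from function values alone. For the stochastic nonconvex-strongly-concave case, Xu, Wang, Liang and Poor showed that their algorithm ZO-VRGDA finds an $\epsilon$-stationary point with $\cO((d_1+d_2)\kappa^3\epsilon^{-3})$ queries, using stepsizes independent of $\epsilon$. We give a short, self-contained proof of this theorem, for the same algorithm and the numerical parameters listed in the theorem. The proof applies one elementary inequality for an inexact gradient step to both loops. In the inner loop, this inequality contains a term that the original analysis discards, and that term cancels the variance which the loop creates. The auxiliary recursions of the original proof become unnecessary, as does concavity of the individual samples. The initialization is covered as a special case.
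\end{abstract}

\section{Introduction}

Adversarial training, robust learning and many other tasks lead to the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^{d_1}}\Big\{\Phi(x)=\max_{y\in\R^{d_2}}f(x,y)\Big\},
\qquad f(x,y)=\E[F(x,y;\xi)].
\end{equation}
We study the case in which $f$ is smooth, possibly nonconvex in $x$, and strongly concave in $y$, with condition number $\kappa$. The algorithm may sample $\xi$ and evaluate $F$, but it cannot evaluate gradients.

In this model, \citet{xu2020} introduced zeroth-order variance reduced gradient descent ascent (ZO-VRGDA). Their main theorem (Theorem~2, restated with explicit parameters as Theorem~4) bounds its query complexity by $\cO((d_1+d_2)\kappa^3\epsilon^{-3})$. The difficulty is a feedback loop: errors in the gradient estimator move the iterates, and every move adds error to the estimator. Their analysis states eighteen lemmas, derives two coupled recursions, unrolls them, and then decouples the resulting sums. Variance reduction for plain minimization has a much shorter analysis, which suggests a question.
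\begin{itemize}
\item \emph{Can the guarantee for ZO-VRGDA be proved almost as briefly, while keeping its nested loops, its large stepsize and its coarse initialization?}
\end{itemize}
We show that it can.

\begin{table}[t]
\centering\small
\caption{Related analyses of variance reduced minimax methods. The third column lists what is required of each sample $F(\cdot;\xi)$, beyond conditions that hold on average.}
\begin{tabular}{llll}
\toprule
Algorithm & Oracle & Each sample & Method of proof\\
\midrule
ZO-VRGDA \citep{xu2020} & values & smooth, concave in $y$ & coupled recursions\\
ZO-VRAGDA \citep{xu2022} & values & smooth & potential function\\
DREAM \citep{chen2024} & gradients & none & potential function\\
RPDA \citep{zhou2026} & gradients & none & envelope, total movement\\
ZO-VRGDA (this paper) & values & none & sum of three inequalities\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main Contributions}

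We reprove the main theorem of \citet{xu2020} without invoking any of their lemmas. The argument has one idea. An inexact ascent step gains an amount proportional to its squared length, and the variance that it adds to the estimator is proportional to the same squared length. If the gain is kept, the two cancel over an epoch. The lengths of the inner steps therefore never have to be estimated.

This removes the following parts of the original proof:
\begin{itemize}
\item both auxiliary estimates for the inner loop, namely the co-coercivity bound and the contraction of the estimator's norm (their Lemmas~13 and~15);
\item the expanding recursion for the estimation error (their Lemma~17), its unrolling by Bernoulli's inequality, and the subsequent decoupling;
\item all optimization of Gaussian-smoothed objectives, since we work with $f$ throughout;
\item the separate analysis of the initialization, which is a special case of our key inequality.
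\end{itemize}
The result is also more general. Individual samples need not be concave, smoothness is used only in mean square, and one explicit bound covers a range of parameters.

\subsection{Related Work}

\emph{Minimization.} Recursive estimators and their martingale analysis come from SARAH \citep{nguyen2017} and SPIDER \citep{fang2018}. Paying for the variance with squared step lengths is the method of SpiderBoost \citep{wang2019} and PAGE \citep{li2021}. Our inequality \eqref{eq:step} is Lemma~2 of the latter. The Gaussian moment calculation follows \citet{nesterov2017} and \citet{fang2018}.

\emph{First-order minimax optimization.} The nested loops, the two error measures and the averaging over the inner loop come from SREDA \citep{luo2020}. Single-loop methods with an $x$-stepsize of order $\kappa^{-2}$ have been analyzed through potentials built on $\Phi+\lambda(\Phi-f)$ \citep{chen2022,chen2024}. The closest argument to ours is that of \citet{zhou2026}, for a proximal finite-sum method. It bounds the total movement in each subproblem and absorbs the estimation error using batches proportional to the number of steps in an epoch, also without concave samples. We use the same absorption principle, but need no separate movement bound, Moreau envelope or final refinement. Better dependence on $\kappa$ is known for other algorithms and stationarity measures \citep{zhang2026}; we claim no new rate.

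\emph{Zeroth-order minimax optimization.} Other algorithms appear in \citet{wang2020}, \citet{huang2022} and \citet{xu2022}. The last two assume that the zeroth-order estimator itself has bounded variance. The only earlier proof of the ZO-VRGDA theorem that we know is that of \citet{xu2020}. We retain their idea of summing errors over the whole run and charging them to the outer steps.

\subsection{Notations}

We write $z=(x,y)$ and $d=d_1+d_2$. The norm is Euclidean, and $\Var[Z]=\E\|Z-\E Z\|^2$. As in \citet{xu2020}, complexity bounds treat the smoothness constant, the noise level, the initial gap and the gradient at the starting point as constants.

\section{Preliminaries}

\subsection{Zeroth-order Gradient Estimators}

Fix radii $\mu_0,\mu_1,\mu_2>0$. The coordinate estimator of $\nabla f(z)$ is
\[
C(z)=\frac1{S_1}\sum_{i=1}^{S_1}\sum_{j=1}^{d}
\frac{F(z+\mu_0e_j;\xi_i)-F(z-\mu_0e_j;\xi_i)}{2\mu_0}\,e_j,
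\]
where $e_j$ is the $j$th basis vector. The Gaussian estimator is $\Gamma=(G,H)$, where
\begin{align*}
G(z)&=\frac1{S_{2,x}}\sum_{i=1}^{S_{2,x}}\frac{F(x+\mu_1\nu_i,y;\xi_i)-F(x,y;\xi_i)}{\mu_1}\,\nu_i,\\
H(z)&=\frac1{S_{2,y}}\sum_{i=1}^{S_{2,y}}\frac{F(x,y+\mu_2\omega_i;\xi_i')-F(x,y;\xi_i')}{\mu_2}\,\omega_i.
\end{align*}
All samples are independent, and $\nu_i,\omega_i$ are standard Gaussian vectors. Let $\bar\Gamma(z)=\E\Gamma(z)$.

\subsection{Technical Assumptions}

These are the assumptions of \citet{xu2020}, with concavity of the samples omitted. They are in force throughout.

\begin{assumption}
$\Phi^*=\inf_x\Phi(x)$ is finite.
\end{assumption}
\begin{assumption}\label{as:smooth}
$\E\|\nabla F(z;\xi)-\nabla F(z';\xi)\|^2\le\ell^2\|z-z'\|^2$ for all $z,z'$.
\end{assumption}
\begin{assumption}
$f(x,\cdot)$ is $\mu$-strongly concave for every $x$.
\end{assumption}
\begin{assumption}
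For every $z$, the sample gradient $\nabla F(z;\xi)$, whose mean is $\nabla f(z)$, has variance at most $\sigma^2$.
\end{assumption}

By Jensen's inequality, $\nabla f$ is $\ell$-Lipschitz. Put $\kappa=\ell/\mu\ge1$ and $L=(1+\kappa)\ell$. The batch sizes and radii enter the analysis through two numbers,
\[
b=\min\Big\{\frac{S_{2,x}}{d_1+2},\frac{S_{2,y}}{d_2+2}\Big\},
\qquad
\eta=\frac{\sigma^2}{S_1}+\eta_0+\eta_1+\eta_2,
\]
where $\eta_0=\ell^2\mu_0^2d/4$ and $\eta_i=\ell^2\mu_i^2(d_i+2)^3/4$ for $i=1,2$. The next two lemmas are routine and are proved in Appendix~\ref{app:lemmas}. For the first, see also \citet{lin2020}.

\begin{lemma}\label{lem:phi}
$\Phi$ has an $L$-Lipschitz gradient, and for all $z=(x,y)$,
\[
\Phi(x)-f(z)\le\frac{\|\nabla_yf(z)\|^2}{2\mu},
\qquad
\|\nabla\Phi(x)-\nabla_xf(z)\|\le\kappa\|\nabla_yf(z)\|.
\]
\end{lemma}

\begin{lemma}\label{lem:moments}
For all $z,z'$, with the same batch used in $\Gamma(z)$ and $\Gamma(z')$,
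\[
\|\bar\Gamma(z)-\nabla f(z)\|^2\le\eta,\qquad
\E\|C(z)-\bar\Gamma(z)\|^2\le3\eta,\qquad
\Var[\Gamma(z)-\Gamma(z')]\le\frac{2\ell^2\|z-z'\|^2+3\eta}{b}.
\]
\end{lemma}

We call a random point $\hat x$ \emph{$\epsilon$-stationary} if $\E\|\nabla\Phi(\hat x)\|\le\epsilon$.

\section{ZO-VRGDA: The Algorithm}

Algorithm~\ref{alg} is ZO-VRGDA, with the estimators $v$ of $\nabla_xf$ and $u$ of $\nabla_yf$ stacked as $w=(v,u)$. We omit a final inner iteration of the original listing, whose result is never used.

\begin{algorithm}[h]
\caption{ZO-VRGDA \citep{xu2020}}\label{alg}
\begin{algorithmic}[1]
\STATE Given $x_0$, use ZO-iSARAH to find $y_0$ with $\E\|\nabla_yf(x_0,y_0)\|^2\le\zeta$.
\FOR{$t=0,\dots,T-1$}
\STATE Let $z_t=(x_t,y_t)$. If $q$ divides $t$, reset $w_t=C(z_t)$ with a fresh batch.
\STATE Set $x_{t+1}=x_t-\alpha v_t$, \ $y_{t,0}=y_t$, \ $z_{t,-1}=z_t$, \ $w_{t,-1}=w_t$.
\FOR{$k=0,\dots,m$}
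\STATE Let $z_{t,k}=(x_{t+1},y_{t,k})$ and draw a fresh batch for $\Gamma$.
\STATE Set $w_{t,k}=w_{t,k-1}+\Gamma(z_{t,k})-\Gamma(z_{t,k-1})$ and $y_{t,k+1}=y_{t,k}+\beta u_{t,k}$.
\ENDFOR
\STATE Draw $K_t$ uniformly from $\{0,\dots,m\}$. Set $y_{t+1}=y_{t,K_t}$ and $w_{t+1}=w_{t,K_t}$.
\ENDFOR
\STATE Return $\hat x$, drawn uniformly from $x_0,\dots,x_{T-1}$.
\end{algorithmic}
\end{algorithm}

We call each outer iteration a \emph{round}. An \emph{epoch} consists of the at most $q$ rounds that share a value of $\lfloor t/q\rfloor$.

The initializer ZO-iSARAH is lines 2--10 applied to $f(x_0,\cdot)$, with the $x$-block deleted and $q=1$. It has its own parameters and returns the $y$ produced by its last round.\footnote{The original calls these parameters $(\gamma,I,B_1,B_2,\tau)$ in place of $(\beta,m,S_1,S_{2,y},\mu_2)$, and writes $\delta$ for $\mu_0$. We read the sign of the first step in its ZO-iSARAH listing as a misprint, so that all steps ascend $f$.}

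\section{Convergence Analysis of ZO-VRGDA}

\subsection{Main Results}

We begin with the number $T_0$ of queries spent on initialization.

\begin{theorem}\label{thm:init}
Let $0<\zeta\le1$, and run ZO-iSARAH with the parameters in Appendix~\ref{app:init}.
\begin{enumerate}
\item[(a)] It reaches accuracy $\zeta$ with $T_0=\cO(d_2(\kappa^2+1/\zeta)\log(2/\zeta))$.
\item[(b)] If each $F(x_0,\cdot\,;\xi)$ is also concave with an $\ell$-Lipschitz gradient, then $\kappa^2$ can be replaced by $\kappa$.
\end{enumerate}
\end{theorem}

Part (b) of the next result is the main theorem of \citet{xu2020}, with the constants of their Theorem~4.

\begin{theorem}\label{thm:main}
\emph{(a)} Suppose that
\begin{equation}\label{eq:conditions}
\alpha\le\frac1{4L},\qquad \beta\le\frac2{13\ell},\qquad m+1\ge\frac4{\mu\beta},\qquad q(m+1)\le4b.
\end{equation}
Then the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:rate}
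\E\|\nabla\Phi(\hat x)\|^2\le\frac{2(\Phi(x_0)-\Phi^*)}{\alpha T}+\frac{4\kappa^2\zeta}{T}+256\kappa^2\eta.
\end{equation}
\emph{(b)} For $0<\epsilon\le1$, choose
\begin{gather*}
\zeta=\frac1\kappa,\qquad \alpha=\frac1{24L},\qquad \beta=\frac2{13\ell},\qquad
q=\frac{2800\kappa}{13\epsilon(\kappa+1)},\qquad m=104\kappa-1,\\
S_1=\frac{40320\sigma^2\kappa^2}{\epsilon^2},\qquad
S_{2,x}=\frac{5600(d_1+4)\kappa}{\epsilon},\qquad
S_{2,y}=\frac{5600(d_2+4)\kappa}{\epsilon},\\
\mu_0=\frac{\epsilon}{71\kappa\ell\sqrt d},\qquad
\mu_i=\frac{\epsilon}{71\kappa^{2.5}\ell(d_i+6)^{1.5}}\quad(i=1,2),\\
T=\epsilon^{-2}\max\{1728L(\Phi(x_0)-\Phi^*),\,810\kappa\},
\end{gather*}
rounding $q$ down and the other integer parameters up. Then $\E\|\nabla\Phi(\hat x)\|\le\epsilon$, and the total number of queries, including initialization, is $\cO((d_1+d_2)\kappa^3\epsilon^{-3})$.
\end{theorem}

One lower-order term in our count differs from the original. \citet{xu2020} list $T_0=\cO(d_2\kappa\log\kappa)$. Their analysis uses smoothness of each sample (explicitly in the proof of their Lemma~11), although only averaged smoothness is assumed. Theorem~\ref{thm:init}(b) recovers their $T_0$ under that stronger hypothesis. Under averaged smoothness alone, we use a larger initialization batch and prove only $T_0=\cO(d_2\kappa^2\log2\kappa)$. The total complexity is the same, so Theorem~\ref{thm:main} does not need Theorem~\ref{thm:init}(b).

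The bound \eqref{eq:rate} also gives the case $n\ge\kappa^2$ of their separate finite-sum result. We do not treat smaller $n$.

\begin{corollary}\label{cor:finite}
If $f$ is an average of $n\ge\kappa^2$ components and $C$ uses all of them, then $\cO(d(\sqrt n\,\kappa^2\epsilon^{-2}+n)+d_2n\log2\kappa)$ queries suffice to find an $\epsilon$-stationary point.
\end{corollary}

\subsection{Technical Proof}

If $h$ has a $\lambda$-Lipschitz gradient, then for every point $p$, vector $g$ and stepsize $s>0$,
\begin{equation}\label{eq:step}
\|\nabla h(p)\|^2+(1-\lambda s)\|g\|^2\le\frac2s\big[h(p)-h(p-sg)\big]+\|g-\nabla h(p)\|^2.
\end{equation}
Indeed, after expanding the last square, this is the usual bound $h(p-sg)\le h(p)-s\langle\nabla h(p),g\rangle+\lambda s^2\|g\|^2/2$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}(a)]
For round $t$, define the tracking error, the estimation error, and the sizes of the outer and inner steps:
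\begin{align*}
\delta_t&=\E\|\nabla_yf(z_t)\|^2, &
\Delta_t&=\max_{-1\le k\le m}\E\|w_{t,k}-\nabla f(z_{t,k})\|^2,\\
X_t&=\ell^2\,\E\|x_{t+1}-x_t\|^2, &
U_t&=\frac1{m+1}\sum_{k=0}^m\E\|u_{t,k}\|^2.
\end{align*}
All are finite, by $\delta_0\le\zeta$, Lemma~\ref{lem:moments} and induction.

\medskip\noindent\textbf{Step 1: the inner loop.}
Apply \eqref{eq:step} with $h=-f(x_{t+1},\cdot)$, $p=y_{t,k}$, $g=-u_{t,k}$ and $s=\beta$. Average over $k=0,\dots,m$ and take expectations. The gradient terms give $\delta_{t+1}$, because $K_t$ is uniform and independent of the inner loop. The function values telescope, and by Lemma~\ref{lem:phi} their expected total is at most
\[
\E[\Phi(x_{t+1})-f(x_{t+1},y_t)]\le\frac{\E\|\nabla_yf(x_{t+1},y_t)\|^2}{2\mu}\le\frac{\delta_t+X_t}{\mu}.
\]
Since $1-\ell\beta\ge4/5$ and $\mu\beta(m+1)\ge4$, we obtain
\begin{equation}\label{eq:ascent}
\delta_{t+1}+\tfrac45U_t\le\tfrac12(\delta_t+X_t)+\Delta_t.
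\end{equation}

\medskip\noindent\textbf{Step 2: the variance cancels.}
Fix an epoch $J$ and let $M_{t,k}=w_{t,k}-\bar\Gamma(z_{t,k})$. Line 7 adds to $M_{t,k-1}$ a term whose conditional mean is zero. Hence, by Lemma~\ref{lem:moments},
\[
\E\|M_{t,k}\|^2\le\E\|M_{t,k-1}\|^2+\frac{2\ell^2\,\E\|z_{t,k}-z_{t,k-1}\|^2+3\eta}{b}.
\]
Over $k=0,\dots,m$, these increments total at most
\[
\frac{2X_t+(m+1)(2\ell^2\beta^2U_t+3\eta)}{b}\le\frac1q\Big(\frac{X_t}{3}+\frac{U_t}{5}+12\eta\Big).
\]
Here we used $(m+1)/b\le4/q$, $m+1\ge26$ and $8\ell^2\beta^2\le1/5$, all of which follow from \eqref{eq:conditions}.

The second moment of $M$ is at most $3\eta$ at the reset. Within the epoch, the next round starts from $M_{t+1,-1}=M_{t,K_t}$, whose second moment is the average of those of $M_{t,0},\dots,M_{t,m}$. Thus no second moment in the epoch exceeds $3\eta$ plus the sum of all the increments:
\[
\E\|M_{t,k}\|^2\le15\eta+\frac1q\sum_{j\in J}\Big(\frac{X_j}3+\frac{U_j}5\Big)
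\qquad(t\in J,\ -1\le k\le m).
\]
Lemma~\ref{lem:moments} also gives $\Delta_t\le2\max_k\E\|M_{t,k}\|^2+2\eta$. Since $|J|\le q$, it follows that
\begin{equation}\label{eq:variance}
\sum_{t\in J}\Delta_t\le\sum_{t\in J}\big(\tfrac23X_t+\tfrac25U_t+32\eta\big).
\end{equation}
Now sum \eqref{eq:ascent} over $J$ and add twice \eqref{eq:variance}. The terms $U_t$ cancel, leaving the key inequality
\begin{equation}\label{eq:key}
\sum_{t\in J}(\delta_{t+1}+\Delta_t)\le\sum_{t\in J}\big(\tfrac12\delta_t+2X_t+64\eta\big).
\end{equation}

\medskip\noindent\textbf{Step 3: the outer loop.}
Sum \eqref{eq:key} over all epochs. Since $\sum_{t<T}\delta_{t+1}\ge\sum_{t<T}\delta_t-\zeta$, we get
\[
\sum_{t<T}(\delta_t+\Delta_t)\le2\zeta+128T\eta+4\sum_{t<T}X_t.
\]
By Lemma~\ref{lem:phi}, $\E\|v_t-\nabla\Phi(x_t)\|^2\le2\kappa^2(\delta_t+\Delta_t)$. Also, $8\kappa^2X_t\le8L^2\alpha^2\E\|v_t\|^2\le\frac12\E\|v_t\|^2$. Therefore
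\[
\sum_{t<T}\E\|v_t-\nabla\Phi(x_t)\|^2\le4\kappa^2\zeta+256\kappa^2T\eta+\frac12\sum_{t<T}\E\|v_t\|^2.
\]
Finally, apply \eqref{eq:step} with $h=\Phi$, $p=x_t$, $g=v_t$ and $s=\alpha$, and sum over $t$:
\[
\sum_{t<T}\E\|\nabla\Phi(x_t)\|^2+\frac34\sum_{t<T}\E\|v_t\|^2
\le\frac{2(\Phi(x_0)-\Phi^*)}{\alpha}+\sum_{t<T}\E\|v_t-\nabla\Phi(x_t)\|^2.
\]
Adding the last two displays and dividing by $T$ proves \eqref{eq:rate}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}(b)]
We have $4/(\mu\beta)=26\kappa\le m+1\le104(\kappa+1)$, so $q(m+1)\le22400\kappa/\epsilon\le4b$. Thus \eqref{eq:conditions} holds. Moreover,
\[
\kappa^2\eta\le\Big(\frac1{40320}+\frac3{4\cdot71^2}\Big)\epsilon^2\le\frac{\epsilon^2}{5000}.
\]
For this or any larger $T$, the right side of \eqref{eq:rate} is at most $(\frac1{36}+\frac4{810}+\frac{256}{5000})\epsilon^2<\epsilon^2$. Jensen's inequality gives $\E\|\nabla\Phi(\hat x)\|\le\epsilon$. By Theorem~\ref{thm:init}(a), the number of queries is
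\begin{align*}
&4T(m+1)(S_{2,x}+S_{2,y})+2dS_1\lceil T/q\rceil+T_0\\
&\qquad=\cO\Big(\frac{\kappa}{\epsilon^2}\cdot\kappa\cdot\frac{d\kappa}{\epsilon}
+\frac{d\kappa^2}{\epsilon^2}\cdot\frac\kappa\epsilon+d_2\kappa^2\log2\kappa\Big)
=\cO(d\kappa^3\epsilon^{-3}).\qedhere
\end{align*}
\end{proof}

\section{Conclusion}

The complexity of ZO-VRGDA follows from the inexact gradient inequality, used once for each loop, and a martingale variance bound. The zeroth-order oracle enters the main proof only through Lemma~\ref{lem:moments}. The bound \eqref{eq:rate} therefore holds for any pair of estimators with those three properties, including ordinary minibatch gradients.

\appendix
\bigskip\noindent{\Large\textbf{Supplementary Materials}}

\section{Technical Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
Let $y^*(x)$ maximize $f(x,\cdot)$. Strong concavity gives the first inequality, and also
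\begin{equation}\label{eq:distance}
\mu\|y-y^*(x)\|\le\|\nabla_yf(x,y)\|.
\end{equation}
Taking $y=y^*(x')$ shows that $y^*$ is $\kappa$-Lipschitz. The difference $\Phi(x')-\Phi(x)$ lies between the values of $f(x',y)-f(x,y)$ at $y=y^*(x)$ and $y=y^*(x')$. Both values equal $\langle\nabla_xf(x,y^*(x)),x'-x\rangle+\cO(\|x'-x\|^2)$. Hence $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$, which is $L$-Lipschitz. The second inequality now follows from \eqref{eq:distance}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Integrating the gradient along a segment, Minkowski's inequality and Assumption~\ref{as:smooth} give
\begin{equation}\label{eq:taylor}
\Big(\E\big|F(z+a;\xi)-F(z;\xi)-\langle\nabla F(z;\xi),a\rangle\big|^2\Big)^{1/2}
\le\int_0^1\ell s\|a\|^2\,ds=\frac\ell2\|a\|^2.
\end{equation}
A standard Gaussian $\nu\in\R^{d_1}$ satisfies
\[
\E\nu\nu^\top=I,\qquad \E\|\nu\nu^\top a\|^2=(d_1+2)\|a\|^2,\qquad
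\E\|\nu\|^6=d_1(d_1+2)(d_1+4)\le(d_1+2)^3.
\]
By \eqref{eq:taylor}, each summand of $G(z)$ equals $\nu\nu^\top\nabla_xF(z;\xi)$ plus a remainder of second moment at most $\eta_1$. So the squared bias of $G$ is at most $\eta_1$, and
\[
\Var[G(z)-G(z')]\le\frac{2(d_1+2)\,\E\|\nabla_xF(z;\xi)-\nabla_xF(z';\xi)\|^2+8\eta_1}{S_{2,x}}.
\]
Use $S_{2,x}\ge(d_1+2)b\ge3b$ and add the corresponding bounds for $H$. With Assumption~\ref{as:smooth}, this proves the first and third claims.

Finally, $C(z)-\bar\Gamma(z)$ is the sum of a finite-difference error, the sampling error of $S_1$ gradients, and $\nabla f(z)-\bar\Gamma(z)$. Their second moments are at most $\eta_0$ (by \eqref{eq:taylor} in each coordinate), $\sigma^2/S_1$ and $\eta_1+\eta_2$. This proves the second claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:init}}\label{app:init}

Steps 1 and 2 apply from any fixed starting point. With the $x$-block deleted, we have $X_t=0$, $\eta_1=0$ and $b=S_{2,y}/(d_2+2)$.

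\begin{proof}[Proof of (a)]
Take $\beta=2/(13\ell)$, $m+1=\lceil26\kappa\rceil$, $S_{2,y}=(d_2+2)(m+1)$ and $S_1=\lceil512\sigma^2/\zeta\rceil$. Choose radii small enough that $\eta\le\zeta/256$. Every epoch is a single round, so \eqref{eq:key} gives $\delta_{t+1}\le\delta_t/2+\zeta/4$. Hence $\delta_N\le2^{-N}\delta_0+\zeta/2\le\zeta$ after $N=\cO(\log(2/\zeta))$ rounds. Each round costs $\cO(d_2(\kappa^2+1/\zeta))$ queries.
\end{proof}

\begin{proof}[Proof of (b)]
This part is not used elsewhere. It replaces Step 2 by the co-coercivity argument of \citet{nguyen2017}. Take $\beta=1/(68\ell)$, $m+1=\lceil272\kappa\rceil$, $S_{2,y}=d_2$ and $S_1=\lceil176\sigma^2/\zeta\rceil$. Choose radii with $\eta\le\zeta/88$ and $(m+1)^2\eta_2\le\eta$.

Fix a round $t$ and write $u_k=u_{t,k}$. For $0\le k<m$ and a fresh $\xi$, put
\[
s_k=u_{k+1}-u_k,\qquad a_k=\nabla_yF(z_{t,k+1};\xi)-\nabla_yF(z_{t,k};\xi).
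\]
As in Lemma~\ref{lem:moments}, $s_k$ is an average of $d_2$ conditionally independent copies of $\omega\omega^\top a_k$, plus a remainder of second moment at most $4\eta_2$. Since $(d_2+2)/d_2\le3$,
\[
\E\|s_k\|^2\le8\E\|a_k\|^2+8\eta_2.
\]
Co-coercivity of a smooth concave function \citep[Theorem~2.1.5]{nesterov2004} states that $\langle a_k,\beta u_k\rangle\le-\|a_k\|^2/\ell$. With Young's inequality for the remainder, this gives
\[
2\E\langle u_k,s_k\rangle\le-136\,\E\|a_k\|^2+\frac{\E\|u_k\|^2}{m+1}+4(m+1)\eta_2.
\]
Add 17 times the first bound to the second, and sum over $k$ using $2\langle u_k,s_k\rangle+\|s_k\|^2=\|u_{k+1}\|^2-\|u_k\|^2$. Lemma~\ref{lem:moments} gives $\E\|u_0\|^2\le2\delta_t+16\eta$, so
\[
16\sum_{k<m}\E\|s_k\|^2\le\E\|u_0\|^2+U_t+5(m+1)^2\eta_2\le2\delta_t+U_t+21\eta.
\]
The increments of $M_{t,k}$ are the conditionally centered $s_k$. Therefore
\[
\Delta_t\le8\eta+2\sum_{k<m}\E\|s_k\|^2\le\tfrac14\delta_t+\tfrac18U_t+11\eta.
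\]
Inequality \eqref{eq:ascent}, which requires no condition on $b$, now yields $\delta_{t+1}\le\frac34\delta_t+\zeta/8$. Again $\cO(\log(2/\zeta))$ rounds suffice, and each costs $\cO(d_2(\kappa+1/\zeta))$ queries.
\end{proof}

\section{Proof of Corollary~\ref{cor:finite}}

When $C$ uses all $n$ components, the term $\sigma^2/S_1$ disappears from $\eta$. Set $q=\lceil\sqrt n/\kappa\rceil$ and choose the Gaussian batches so that $b=q(m+1)=\cO(\sqrt n)$. Keep the other parameters of Theorem~\ref{thm:main}(b). Then \eqref{eq:conditions} holds, and \eqref{eq:rate} shows that $\hat x$ is $\epsilon$-stationary. The main loop costs
\[
\cO\big(T\kappa d\sqrt n+dn(T/q+1)\big)=\cO\big(d(\sqrt n\,\kappa^2\epsilon^{-2}+n)\big)
\]
queries. The initialization takes $\cO(\log2\kappa)$ rounds, each costing $\cO(d_2(n+\kappa^2))=\cO(d_2n)$ queries.\qed

\end{document}
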